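# Optimal Feature-Based Dynamic Pricing in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

A seller must price $T$ products that arrive one at a time. Each has $d$ adversarially chosen features and a market value that is an unknown linear function of them. The ellipsoid algorithm of Cohen, Lobel, and Paes Leme has regret $O(d^2\ln(T/d))$ and uses order $d^2$ operations per period. Later algorithms lowered the regret to $O(d\ln\ln T+d\ln d)$ by estimating volumes of convex bodies, which is much slower. We show that regret and running time can be improved together. For any fixed $\delta>0$, we give a randomized algorithm whose regret is minimax optimal up to a constant for every $d$ and $T$, and whose total running time is linear in the size of the input plus $O(d^3T^\delta)$. Its average work per period is subquadratic in $d$ for every horizon. Once $T$ exceeds $d^2$ by a polynomial factor, that work is $O(d)$, which is also optimal. The algorithm replaces the uncertainty set with a log-concave density that stays well conditioned as information accumulates.

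*Key words:* dynamic pricing, contextual search, log-concave sampling, input-sparsity time

## 1. Introduction

A platform that prices a long stream of distinct products has two concerns. It wants to lose little revenue while it learns what the product features are worth, and it needs to compute its prices quickly. The second concern is serious when features encode locations, dates, or brands, because the dimension is then large while each product has few nonzero features. This paper asks how much computation a seller needs in order to lose as little revenue as possible.

We work in the model of Cohen et al. (2020). Their main result (Theorem 2 in that paper) bounds the regret of EllipsoidPricing by $O(d^2\ln(T/d))$. The algorithm multiplies a $d\times d$ matrix by a vector in every period. The improvements in regret shown in Table 1 all came with heavier computation.

**Table 1.** Guarantees up to constant factors, for unit norm bounds. Here nnz is the total number of nonzero feature entries, and $\delta>0$ is any constant.

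| Algorithm | Regret | Total operations |
|---|---|---|
| Cohen et al. (2020) | $d^2\ln(T/d)$ | $Td^2$ |
| Lobel et al. (2018) | $d\ln(dT)$ | $\mathrm{poly}(d,T)$ |
| Paes Leme and Schneider (2018) | $d^4\ln\ln(dT)$ | $\mathrm{poly}(d,T)$ |
| Liu et al. (2021) | $d\ln\ln T+d\ln d$ | $\mathrm{poly}(d,T)$ |
| This paper, $T\le d^{3/2}$ | $T^{2/3}$ (optimal) | $d+T+\mathrm{nnz}$ |
| This paper, $T>d^{3/2}$ | $d\ln\left(2+\frac{\ln T}{\ln 2d}\right)$ (optimal) | $T+\mathrm{nnz}+d^3T^\delta$ |

We begin with a gradient method, GradientPricing. It runs in linear time and has regret $O(T^{2/3})$ in any dimension. This is optimal for $T\le d^{3/2}$ and far from optimal for long horizons.

Our main result, Theorem 2, covers all horizons. The algorithm, SoftWallPricing, is built from a *learner* that prices almost every period nearly perfectly and passes the few remaining periods on. A chain of learners shortens the horizon to about $d^{3/2}$, and GradientPricing prices what is left.

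The difficulty is to make the learner fast. To get much information from each lost sale, it must price at a low quantile of the plausible values, and finding that quantile requires sampling. We replace every constraint of the uncertainty set by a *soft wall*: a quadratic penalty on the forbidden side and a faint logarithmic reward on the allowed side. If no wall is too thin, the resulting density has a condition number that does not depend on $d$, and it can be sampled one coordinate at a time. Walls can become too thin as the density moves. We prove that they can be widened without losing progress and without making the density badly conditioned along the way.

Our guarantee differs from that of EllipsoidPricing in three respects. The algorithm is randomized, it stores more than one matrix, and its running time is summed over periods. Section 7 gives a bound that holds in each period. The results are theoretical, and our constants and logarithmic factors are large.

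## 2. Related Literature

**Pricing with features.** Kleinberg and Leighton (2003) showed that the one-dimensional regret is $\Theta(\ln\ln T)$. The closest work to ours is Liu et al. (2021), which has the best published regret bound that we know of. We take two ideas from them: pricing at a low quantile, and working at scales that are squared from one level to the next. Our lower bound uses the familiar product of one-dimensional instances, which they also discuss. Exploiting whenever an enclosing ellipsoid is narrow is the idea of Cohen et al. (2020).

**Contextual search.** When the loss is the absolute error, Cosson et al. (2026) obtain the optimal regret $O(\sqrt d)$ with $O(d^2)$ operations per period. That loss does not charge a whole sale for slight overpricing. Paes Leme et al. (2022) maintain densities in place of sets in order to tolerate corrupted feedback. Trading one kind of mistake against another is the theme of Helmbold et al. (2000).

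**Cutting planes.** Bertsimas and Vempala (2004) locate cuts by sampling. Vaidya (1996) discards constraints that have lost their importance, and Lee et al. (2015) and Jiang et al. (2020) develop this approach into nearly cubic-time methods. These methods cut near the center, whereas our cuts must lie in the tail. Widening a wall is similar in spirit to discarding a constraint, and to the revocable metric updates of Gupta et al. (2026). Our rule for choosing which walls to widen is modeled on the way Lee and Sidford (2014) track their weights with a soft-maximum potential.

**Sampling and sketching.** We use the mixing bound of Ascolani et al. (2024) for the Gibbs sampler. Running times of the form "number of nonzeros plus a polynomial in $d$" come from randomized linear algebra (Clarkson and Woodruff 2013). Replacing a sketch once it has influenced the output is a standard defense against adaptive inputs (Ben-Eliezer et al. 2020).

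## 3. Model

Nature fixes $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le R$, where $\|\cdot\|$ is the Euclidean norm. In period $t=1,\dots,T$ it reveals $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. The vector $x_t$ may depend on all earlier prices and outcomes, but nature does not see the seller's private coins. The seller knows $d$, $R$, and $T\ge2$. It posts a real price $p_t$ and observes a *sale* if $p_t\le v_t=x_t^\top\theta^*$ and a *rejection* otherwise. Its regret is

$$\sum_{t=1}^T\big(v_t-p_tI\{p_t\le v_t\}\big).$$

By scaling, we take $R=1$ in all algorithms and proofs. The *loss* of a period is $v_t-p_t$ after a sale and $1$ after a rejection. Total loss is an upper bound on regret.

Arithmetic on reals, comparisons, rounding, elementary functions, and uniform or Gaussian draws each count as one operation. Each $x_t$ arrives as a list of its nonzero entries, and nnz is the total length of these lists. We write $z^+=\max\{z,0\}$. The letter $C$ denotes a universal constant that may change from line to line.

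## 4. A First Attempt: Gradient Steps

### 4.1. A Linear-Time Algorithm

GradientPricing has a parameter $n\ge1$ and sets $\epsilon=n^{-1/3}$. It starts from $w=0$ and posts $w^\top x_t-\epsilon$. After a sale it adds $\frac12\epsilon^2x_t$ to $w$, and after a rejection it subtracts $\epsilon x_t$. The analysis follows the perceptron argument of Novikoff (1962).

**Lemma 1.** *On any sequence of periods with at most $n$ sales, GradientPricing has total loss at most $3n^{2/3}$.*

*Proof.* A rejection means that $(w-\theta^*)^\top x_t>\epsilon$, so the update lowers $\|w-\theta^*\|^2$ by at least $\epsilon^2$. A sale with loss $\ell$ has $(\theta^*-w)^\top x_t=\ell-\epsilon$, so the update changes $\|w-\theta^*\|^2$ by at most $-\epsilon^2\ell+\epsilon^3+\epsilon^4/4$. The squared distance starts at most at $1$ and stays nonnegative. Hence $\epsilon^2$ times the total loss is at most $1+n(\epsilon^3+\epsilon^4/4)\le3$. □

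### 4.2. The Limits on Regret and Running Time

Define

$$M(d,T)=\begin{cases}T^{2/3}&\text{if }T\le d^{3/2},\\[2pt] d\ln\left(2+\dfrac{\ln T}{\ln 2d}\right)&\text{if }T>d^{3/2}.\end{cases}$$

The following benchmark is proved in the Appendix.

**Theorem 1.** *Every randomized policy has worst-case expected regret $\Omega(R\,M(d,T))$.*

A good policy must also read its input. Let $\theta^*=(1,\dots,1)/\sqrt d$, and draw every feature independently and uniformly from $\{1/(2\sqrt d),1/\sqrt d\}$. Suppose one entry of $x_t$ is left unread. Given the other entries, the value is equally likely to be either of two numbers that are at least $1/2$ and differ by $1/(2d)$. The expected regret of that period is then at least $1/(4d)$. So any policy with expected regret at most $T/(8d)$ needs $\Omega(dT)$ operations in expectation.

GradientPricing attains the rate $M(d,T)$ in linear time when $T\le d^{3/2}$. We now turn to longer horizons.

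## 5. Soft-Wall Pricing

Our main result is the following.

**Theorem 2.** *There is a universal constant $c$ such that, for every $\delta\in(0,1]$, SoftWallPricing has the following guarantees. The implied constants are universal.*

*(i) If $T\le d^{3/2}$, its regret is $O(R\,M(d,T))$ and it uses $O(d+T+\mathrm{nnz})$ operations.*

*(ii) If $T>d^{3/2}$, its regret is $O\big(R\,M(d,T)+Rd/\delta\big)$, both in expectation and with probability at least $1-1/T$. On every run it uses*

$$O\big(T+\mathrm{nnz}+d^3T^\delta\ln^cT\big)$$

*operations.*

**Corollary 1.** *Fix $\delta\in(0,1/4]$. Up to constants that depend on $\delta$, SoftWallPricing has minimax optimal regret and uses $O(d^{3/2+2\delta})$ operations per period on average, for all $d$ and $T$. The average is $O(d)$ if $T\le d^{3/2}$ or $T\ge d^{2+4\delta}$.*

*Proof.* Optimality follows from Theorem 1. In case (ii) the average is $O(d+d^3T^{4\delta/3-1})$. Substitute the two lower bounds on $T$, and note that $(2+4\delta)(1-4\delta/3)\ge2$. □

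For large $T$, the choice $\delta=1/\ln\ln T$ gives regret $O(Rd\ln\ln T)$ with $O(T+\mathrm{nnz})+d^3T^{o(1)}$ operations.

We define the learner in Section 5.2 and the full algorithm in Section 5.3. There we derive Theorem 2 from two lemmas, which are proved in Sections 5.5 and 6.

### 5.1. A Primer on Log-Concave Distributions

We use four standard facts. In the first two, $z$ is a real random variable with log-concave density $f$ and standard deviation $\sigma$.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973). In particular, $\Pr(z>y)$ and $\mathbb E(z-y)^+$ are log-concave in $y$, and the hazard rate $f(y)/\Pr(z>y)$ is nondecreasing.

**(F2)** We have $f\le1/\sigma$ and $\mathbb E(z-\mathbb Ez)^4\le C\sigma^4$ (see Lovász and Vempala 2007).

In the other two, $F$ is strongly convex with Lipschitz gradient, and $\theta$ has density proportional to $e^{-F}$.

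**(F3)** Integration by parts gives $\mathbb E[\nabla F(\theta)(\theta-\theta_0)^\top]=I$ for every $\theta_0$, and $\mathbb E[\nabla F\,\nabla F^\top]=\mathbb E\nabla^2F$. If $\nabla^2F\preceq H$, then Cauchy–Schwarz applied to $x^\top H^{-1}\nabla F$ and $x^\top(\theta-\mathbb E\theta)$ gives $\mathrm{Var}(x^\top\theta)\ge x^\top H^{-1}x$.

**(F4)** If $\psi$ is locally Lipschitz and its gradient grows at most linearly, then $\mathrm{Var}\,\psi(\theta)\le\mathbb E[\nabla\psi^\top(\nabla^2F)^{-1}\nabla\psi]$ (Brascamp and Lieb 1976). The usual statement is for smooth functions, and this form follows by mollification.

### 5.2. The Learner

A learner has real parameters $n$ and $N$ satisfying

$$N\ge N_0,\qquad N\le n\le T,\qquad 40\,dN\ln n\le n-1, \tag{1}$$

where $N_0\ge100$ is a sufficiently large universal constant. Let $\gamma=N^{-2}$ and $q=\lceil\ln T\rceil$. A soft wall has the shape

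$$\phi(z)=\begin{cases}z^2/2-\gamma z&\text{if }z\le0,\\-\gamma\ln(1+z)&\text{if }z\ge0.\end{cases}$$

This function is convex and has a Lipschitz derivative. Its second derivative is $1$ for $z<0$ and $\gamma/(1+z)^2$ for $z>0$.

**State.** The learner keeps a list of records $(x_s,p_s,y_s,\omega_s)$, $s=1,\dots,m$, which is initially empty. The sign $y_s$ is $+1$ if the value of $x_s$ is at least $p_s$, and $-1$ otherwise. The number $\omega_s>0$ is the *width* of the wall. Put

$$z_s(\theta)=\frac{y_s(x_s^\top\theta-p_s)}{\omega_s},\qquad F(\theta)=\frac d2\|\theta\|^2+\sum_s\phi(z_s(\theta)),\qquad Z=\int e^{-F}.$$

Let $\mu$ be the distribution with density $e^{-F}/Z$. In Sections 5.2, 5.4 and 5.5, expectations are over $\theta\sim\mu$ for the current state. The quantity

$$\rho_s=1+\mathbb E z_s^+$$

is large when wall $s$ is thin relative to its distance from a typical point. Since $z_s(\theta^*)\ge0$ for every $s$, we always have $F(\theta^*)\le d/2$.

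Let $\hat\omega_s$ be $\omega_s$ rounded down to an integer power of two. Define

$$H=dI+\sum_s\frac{x_sx_s^\top}{\hat\omega_s^2},\qquad Q(\theta)=d\|\theta\|^2+\sum_s\frac{(x_s^\top\theta-p_s)^2}{\hat\omega_s^2}.$$

Let $a$ be the minimizer of $Q$, and let $h(x)=\sqrt{x^\top H^{-1}x}$. Note that $\nabla^2F\preceq H$.

**Quoting.** Given $x$, the learner takes one of two actions. At least one is always permitted.

- *Exploit*, permitted if $h(x)\le n^{-9}$. It quotes $a^\top x-1/n$.
- *Explore*, permitted if $h(x)\ge n^{-15}$. Let $Y=x^\top\theta$, with standard deviation $\sigma$. The learner quotes $p$, having found $p$ and $\omega$ such that

$$\frac1N\le\Pr(Y\le p)\le\frac3N,\qquad\frac{\sigma}{8N}\le\omega\le\frac{\sigma}{4N}. \tag{2}$$

After exploring, the learner may be told whether the value is at least $p$. If it is told, it adds the record $(x,p,y,\omega)$ with the correct sign $y$ and then rebalances. In all other cases its state is unchanged.

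**Rebalancing.** The learner obtains estimates $\hat\rho_s$ with

$$|\ln(\hat\rho_s/\rho_s)|\le\frac1{10q}\quad\text{for all }s. \tag{3}$$

If $\max_s\hat\rho_s\le N^4/2$, it stops. Otherwise it sets

$$S=\{s:\hat\rho_s\ge2N^3\},\qquad W=\Big(\sum_{s\in S}\hat\rho_s^{2q}\Big)^{1/2},\qquad r_s=\frac{\hat\rho_s^q}{W}\,I\{s\in S\},$$

and multiplies each $\omega_s$ by $\exp(r_s/(20q))$. We call this a *widening step*. It then repeats with new estimates.

Section 6 explains how sampling provides (2) and (3). Given these estimates, the learner has a deterministic guarantee.

**Lemma 2.** *Suppose that all actions are permitted and all estimates satisfy (2) and (3).*

*(a) An exploit quote for a product of value $v$ lies in $[v-2/n,\,v]$.*

*(b) The learner records at most $36\,dN\ln n$ sales and at most $36\,d\ln n/\ln N$ rejections.*

*(c) At all times, $m\le n$, $\rho_s\le N^6$, $|p_s|\le2n$, and $n^{-17}\le\hat\omega_s\le\omega_s\le4n$. There are $O(dN\ln^3T)$ widening steps in total.*

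### 5.3. SoftWallPricing and Its Regret

Let $\bar N\ge N_0$ be a parameter, and let $K$ be a universal constant that is sufficiently large in terms of $N_0$. For $i\ge1$ define

$$k_i=(T/d)^{2^{1-i}},\qquad n_i=dk_i,\qquad N_i=\min\{k_i^{1/4},\bar N\}.$$

Let $J$ be the number of indices with $k_i>K\sqrt d$. Levels $i=1,\dots,J$ are learners with parameters $(n_i,N_i)$. Level $J+1$ is GradientPricing with parameter $n_{J+1}\le Kd^{3/2}$. For $i\le J$ we have $n_i\le k_i^3$, so

$$40\,dN_i\ln n_i\le120\,dk_i^{1/4}\ln k_i\le d\sqrt{k_i}=n_{i+1}\le n_i-1. \tag{4}$$

Hence (1) holds at every learner. In each period, SoftWallPricing does the following.

1. It collects quotes from levels $1,2,\dots$ in order, stopping at the first learner that exploits or at level $J+1$. A learner $i\ge2$ exploits exactly when $h(x_t)\le n_i^{-9}$. Learner 1 decides by the fast test of Section 6.3.
2. It posts the largest quote, or $-1$ if that is larger.
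3. After a sale, it reports a sale to each learner that explored, and to level $J+1$ if that level was consulted. After a rejection, it reports the rejection to one level whose quote was posted, and reports nothing to the others.

Every report is correct for the quote of the level that receives it. Call a run *good* if all estimates satisfy (2) and (3) and all actions of learner 1 are permitted. We now bound the loss of a good run with $J\ge1$.

At most $n_i$ periods that end in a sale reach level $i$. For $i=1$ this holds because $n_1=T$. For $i>1$, each such sale is recorded by learner $i-1$, so Lemma 2(b) and (4) apply.

The loss of a sale is at most the value minus the quote of the last level consulted. Sales that stop at learner $i$ therefore lose at most $n_i\cdot2/n_i=2$ in total. By Lemma 1, the periods reported to level $J+1$ lose at most $3K^{2/3}d$.

Exploit quotes are never rejected, so each remaining period is a rejection recorded by a learner. The number of these is at most

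$$\sum_{i\le J}\frac{36\,d\ln n_i}{\ln N_i}\le108\,d\sum_{i\le J}\Big(4+\frac{\ln k_i}{\ln\bar N}\Big)\le432\,dJ+\frac{216\,d\ln T}{\ln\bar N}.$$

Finally, $2^{1-J}\ln T\ge\ln k_J\ge\frac12\ln2d$, so $2^J\le4\ln T/\ln2d$. A good run thus has total loss

$$O\Big(M(d,T)+\frac{d\ln T}{\ln\bar N}\Big). \tag{5}$$

**Lemma 3.** *For $J\ge1$, the algorithm can be implemented so that the run is good with probability at least $1-1/T$. The tests and exploit quotes of learner 1 take $O(T+\mathrm{nnz})$ operations. On a good run, all other work takes $O(d^3(\bar N\ln T)^c)$ operations, for a universal $c\ge1$.*

*Proof of Theorem 2.* If $J=0$, then $T\le Kd^{3/2}$ and Lemma 1 gives regret at most $3T^{2/3}=O(M(d,T))$, with $O(d+T+\mathrm{nnz})$ operations. This includes case (i).

Otherwise set $\bar N=\max\{N_0,T^{\delta/c}\}$. Then (5) is $O(M(d,T)+d/\delta)$, and Lemma 3 gives the stated running time on good runs. If the algorithm exceeds the budget in Lemma 3 or meets an undefined operation, it posts $0$ from then on. The time bound now holds on every run. No period loses more than $2$, so runs that are not good add at most $2$ to the expected regret. □

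### 5.4. More Tools for Soft Walls

Our first tool shows that $z_s$ has an exponential upper tail, and that little mass lies near a thin wall or beyond it.

**Lemma 4.** *Fix a record with $x_s\ne0$, and write $z=z_s$ and $\rho=\rho_s$.*

*(a) For $y\ge2\rho$, $\Pr(z>y)\le e^{-y/(10\rho)}$. Consequently $\mathbb E(1+z^+)^2\le C\rho^2$.*

*(b) If $\rho\ge3$, then $\mathbb E[(1+z^2)I\{z\le1\}]+\mathbb E[(1+z)^{-2}I\{z\ge0\}]\le C/\rho$.*

*Proof.* By (F1), the density $f$ of $z$ is $e^{-\phi}$ times a positive log-concave function. So $-\ln f$ is convex on $\mathbb R$ and $1$-strongly convex on $(-\infty,0]$.

(a) Let $\bar f=\sup_{y\le2\rho}f(y)$. Strong convexity gives $\Pr(z\le0)\le\sqrt{2\pi}\,\bar f$. By Markov's inequality,

$$\tfrac12\le\Pr(z\le2\rho)\le(\sqrt{2\pi}+2\rho)\bar f\le5\rho\bar f.$$

The hazard rate is nondecreasing and at least $f$, so it is at least $1/(10\rho)$ on $[2\rho,\infty)$. Thus $\Pr(z>y)\le\frac12e^{-(y-2\rho)/(10\rho)}\le e^{-y/(10\rho)}$. Integrating gives the second moment.

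(b) The function $\Lambda(y)=\mathbb E(z-y)^+$ is log-concave, with $\Lambda''=f$ and $|\Lambda'|\le1$. Hence $f\Lambda\le(\Lambda')^2\le1$. For $0\le y\le\rho/3$ we have $\Lambda(y)\ge\rho-1-y\ge\rho/3$, so $f(y)\le3/\rho$.

Let $\alpha$ be the left derivative of $\ln f$ at $0$. If $\alpha\le-1$, then $\mathbb Ez^+\le f(0)\int_0^\infty ye^{-y}dy\le1$, which contradicts $\rho\ge3$. So $\alpha>-1$, and strong convexity gives $f(y)\le(3/\rho)e^{|y|-y^2/2}$ for $y\le0$. Integrate these two bounds on $f$, and use $(1+z)^{-2}\le9/\rho^2$ for $z>\rho/3$. □

**Lemma 5.** *Let $\psi_s$ be locally Lipschitz functions whose derivatives grow at most linearly. Then*

$$\mathrm{Var}\Big(\sum_s\psi_s(z_s)\Big)\le\sum_s\mathbb E\,\frac{\psi_s'(z_s)^2}{\phi''(z_s)}.$$

*Proof.* Let $\psi=\sum_s\psi_s(z_s)$ and $D=\sum_s\psi_s'(z_s)^2/\phi''(z_s)$. For any vector $u$, Cauchy–Schwarz gives

$$(u^\top\nabla\psi)^2\le D\sum_s\phi''(z_s)(u^\top\nabla z_s)^2\le D\,u^\top\nabla^2F\,u.$$

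Thus $\nabla\psi^\top(\nabla^2F)^{-1}\nabla\psi\le D$ almost everywhere, and (F4) applies. □

The last tool shows that $\theta^*$ cannot be far from the walls unless $\mu$ is.

**Lemma 6.** *In every state,*

$$\frac d2\,\mathbb E\|\theta\|^2+\gamma\sum_s\frac{z_s(\theta^*)}{\rho_s}\le\frac{3d}2+\gamma m.$$

*Proof.* Taking the trace in (F3) with $\theta_0=\theta^*$ gives

$$d=d\,\mathbb E[\theta^\top(\theta-\theta^*)]+\sum_s\mathbb E[z_s\phi'(z_s)]+\sum_sz_s(\theta^*)\,\mathbb E[-\phi'(z_s)].$$

We have $\theta^\top(\theta-\theta^*)\ge(\|\theta\|^2-1)/2$ and $z\phi'(z)\ge-\gamma$. Also $-\phi'(z)\ge\gamma/(1+z^+)$, so Jensen's inequality gives $\mathbb E[-\phi'(z_s)]\ge\gamma/\rho_s$. The claim follows because $z_s(\theta^*)\ge0$. □

### 5.5. Back to the Learner

We measure progress by $Z$. A sale lowers it slightly, and a rejection lowers it by a large factor.

**Lemma 7.** *Suppose that $\rho_s\le N^4$ for all $s$ and that a record satisfying (2) is added. Then $Z$ is multiplied by at most $1-1/(2N)$ for a sale and at most $4/N$ for a rejection. Afterwards, every record has $\rho_s\le CN^5$.*

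*Proof.* Expectations refer to the old state. Let $z=\pm(Y-p)/\omega$ belong to the new record, so that $Z$ is multiplied by $\mathbb Ee^{-\phi(z)}$.

Both $\Pr(Y\le p)$ and $\Pr(Y\ge p)$ are at least $1/N$. Chebyshev's inequality gives $|p-\mathbb EY|\le\sigma\sqrt N$, and therefore

$$\big(\mathbb E(1+z^+)^2\big)^{1/2}\le1+8N\sqrt{N+1}\le N^2. \tag{6}$$

By (F2), the density of $z$ is at most $1/(4N)$. So

$$\mathbb E[e^{-\phi(z)}I\{z<0\}]\le\frac{\sqrt{\pi/2}}{4N}\le\frac1{3N}.$$

By Jensen's inequality and (6),

$$\mathbb E[e^{-\phi(z)}I\{z\ge0\}]=\Pr(z\ge0)+\mathbb E(1+z^+)^\gamma-1\le\Pr(z\ge0)+N^{2\gamma}-1.$$

Since $N^{2\gamma}-1\le1/(6N)$, we obtain $\mathbb Ee^{-\phi(z)}\le\Pr(z\ge0)+1/(2N)$. The two bounds on $Z$ now follow from (2).

The new value of $\rho_s$ is $\mathbb E[(1+z_s^+)e^{-\phi(z)}]/\mathbb Ee^{-\phi(z)}$. The denominator is at least $\Pr(z\ge0)\ge1/N$, and $\mathbb Ee^{-2\phi(z)}\le N^{4\gamma}\le4$. Apply Cauchy–Schwarz to the numerator, using Lemma 4(a) for old records and (6) for the new one. □

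Widening one wall moves the density, which can make other walls too thin. The next lemma shows that this effect is smaller than the direct benefit.

**Lemma 8.** *A widening step increases neither $Z$ nor $\Psi=\sum_s\rho_s^q$.*

*Proof.* Interpolate the step by using widths $\omega_se^{ur_s}$ for $0\le u\le1/(20q)$. Let $g(z)=z\phi'(z)$ and $G=\sum_sr_sg(z_s)$. Then $\partial z_s/\partial u=-r_sz_s$ and $\partial F/\partial u=-G$. The Gaussian factor in $e^{-F}$ justifies differentiating under the integral, which gives

$$\frac{d\ln Z}{du}=\mathbb EG,\qquad\frac{d\ln\rho_s}{du}=-r_s\Big(1-\frac1{\rho_s}\Big)+\Delta_s,\qquad\Delta_s=\mathrm{Cov}\Big(\frac{z_s^+}{\rho_s},G\Big). \tag{7}$$

Consider a time $u$ at which

$$\rho_s\ge N^3\quad\text{for all }s\in S. \tag{8}$$

We have $g(z)\le2(1+z^2)$ for $z\le1$ and $g(z)\le-\gamma/2$ for $z>1$. For $s\in S$, Lemma 4(b) gives

$$\mathbb Eg(z_s)\le\frac C{N^3}-\frac1{2N^2}\Big(1-\frac C{N^3}\Big)\le0.$$

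Hence $\mathbb EG\le0$.

Next, $g'(z)^2/\phi''(z)$ equals $(2z-\gamma)^2$ for $z<0$ and $\gamma(1+z)^{-2}$ for $z>0$. Since $\sum_sr_s^2=1$, Lemmas 5 and 4(b) give $\mathrm{Var}\,G\le C/N^3$. For any unit vector $\beta\in\mathbb R^m$, Lemmas 5 and 4(a) give

$$\mathrm{Var}\Big(\sum_s\frac{\beta_sz_s^+}{\rho_s}\Big)\le\sum_s\frac{\beta_s^2\,\mathbb E(1+z_s^+)^2}{\gamma\rho_s^2}\le CN^2.$$

By Cauchy–Schwarz, $\beta^\top\Delta\le C/\sqrt N$. Therefore $\|\Delta\|\le1/10$ once $N_0$ is large.

As long as (8) holds, each $\ln\rho_s$ moves at speed at most $1.1$. Together with (3), this gives $|\ln(\rho_s/\hat\rho_s)|\le0.155/q$ for every $s$. For $s\in S$ it follows that $\rho_s\ge2N^3e^{-0.155}>N^3$. Since (8) holds strictly at $u=0$, continuity shows that it holds throughout the step. In particular, $Z$ does not increase, and $\frac56\le\rho_s^q/\hat\rho_s^q\le\frac65$ throughout.

The step is taken only when some $\hat\rho_s$ exceeds $N^4/2$. Since $m\le T\le e^q$,

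$$\sum_{s\notin S}\hat\rho_s^{2q}\le m(2N^3)^{2q}\le(N^4/2)^{2q}\le W^2.$$

Using (7), we conclude that

$$\frac1q\frac{d\Psi}{du}=-\sum_{s\in S}\rho_s^qr_s\Big(1-\frac1{\rho_s}\Big)+\sum_s\rho_s^q\Delta_s\le-\frac56\cdot0.99\,W+\frac65\cdot\frac{\sqrt2\,W}{10}<0.\qquad\square$$

*Proof of Lemma 2.* We argue by induction on the number of records. The hypothesis is that the bounds in (c) have held so far, and that $m\le n-1$ and $\max_s\rho_s\le N^4$ whenever the learner quotes. It holds for the empty list. Suppose that a record is added, so that now $m\le n$.

*Prices and widths.* In any state with $m\le n$, Lemma 6 gives $\mathbb E\|\theta\|^2\le3+2\gamma n\le n$. The new price therefore satisfies $|p|\le|\mathbb EY|+\sigma\sqrt N\le2n$, and the new width is at most $\sigma\le n$. By (F3), $\sigma\ge h(x)\ge n^{-15}$, so $\hat\omega\ge\sigma/(16N)\ge n^{-17}$.

Widths never decrease. A wall is widened only if $\mathbb Ez_s^+\ge1$, which implies $\omega_s\le\mathbb E|x_s^\top\theta-p_s|\le3n$. After the step its width is at most $4n$.

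*Rebalancing.* Each widening step raises $\sum_s\ln\omega_s$ by $\sum_sr_s/(20q)\ge1/(20q)$. So rebalancing terminates, and the total number of steps so far is at most $20qm\ln(4n^{18})$. By Lemmas 7 and 8, during rebalancing

$$\rho_s\le\Psi^{1/q}\le m^{1/q}CN^5\le N^6.$$

When it stops, (3) gives $\rho_s\le N^4$ for all $s$.

*Counting records.* Initially $Z$ equals $Z_0=(2\pi/d)^{d/2}$. Expanding $F$ around $\theta^*$ and using $\nabla^2F\preceq H$ gives $Z\ge e^{-d/2}(2\pi)^{d/2}(\det H)^{-1/2}$. Also $H\preceq(d+n^{35})I$. If $m_+$ sales and $m_-$ rejections have been recorded, Lemmas 7 and 8 give

$$\frac{m_+}{2N}+m_-\ln\frac N4\le\ln\frac{Z_0}Z\le\frac d2+\frac d2\ln(1+n^{35})\le18\,d\ln n.$$

This proves (b). It also gives $m\le40\,dN\ln n\le n-1$, which completes the induction and the proof of (c).

*Exploit quotes.* When the learner quotes, Lemma 6 gives $\sum_sz_s(\theta^*)\le\frac32dN^6+mN^4\le2n^7$. The terms are nonnegative, so

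$$(\theta^*-a)^\top H(\theta^*-a)=Q(\theta^*)-Q(a)\le d+4(2n^7)^2\le n^{16}.$$

If $h(x)\le n^{-9}$, then $|x^\top(\theta^*-a)|\le n^8h(x)\le1/n$. This proves (a). □

## 6. Running Time

This section proves Lemma 3.

### 6.1. Maintaining the Ellipsoid

Each learner stores a matrix $B$ with $B^\top HB=I$, the vectors $B^\top x_s$, and the center $a=BB^\top\sum_sp_sx_s/\hat\omega_s^2$. Then $h(x)=\|B^\top x\|$.

The matrix $H$ changes by a term $\beta x_sx_s^\top$ when a record is added or a rounded width changes. With $u=B^\top x_s$, we replace $B$ by $B(I+\beta uu^\top)^{-1/2}$. The second factor is the identity plus an explicit multiple of $uu^\top$, so all stored quantities can be updated in $O(d(m+d))$ operations. By Lemma 2(c), each record causes $O(\ln T)$ such updates.

### 6.2. Sampling

A step of the *Gibbs sampler* picks a coordinate uniformly at random and redraws it from its conditional distribution given the others. We use the following theorem.

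**(F5)** (Ascolani et al. 2024.) Let $V:\mathbb R^d\to\mathbb R$ be $(1/\kappa)$-strongly convex with $1$-Lipschitz gradient, and let $\nu$ have density proportional to $e^{-V}$. From any initial distribution, one Gibbs step multiplies the relative entropy with respect to $\nu$ by at most $1-1/(\kappa d)$.

**Lemma 9.** *In any state satisfying the bounds of Lemma 2(c), one can draw a point whose law is within total variation distance $T^{-8}$ of $\mu$, using at most $d(m+d)(N\ln T)^C$ operations.*

*Proof.* We first pass to a well-conditioned density. Let $U=100N^6\ln T$ and $\lambda=\gamma/(1+U)^2$. Define $\tilde F$ in the same way as $F$, with $\phi$ replaced by

$$\tilde\phi(z)=\phi(z)+\tfrac\lambda2\big((z-U)^+\big)^2.$$

Then $\tilde F\ge F$, with equality on the set where all $z_s\le U$. By Lemma 4(a), this set has $\mu$-measure at least $1-T^{-9}$. On it, the normalized density of $e^{-\tilde F}$ is at least that of $\mu$. The two distributions are therefore within $T^{-9}$ in total variation.

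We have $\lambda\le\tilde\phi''\le1$ and $\hat\omega_s\le\omega_s\le2\hat\omega_s$, so $\frac\lambda4H\preceq\nabla^2\tilde F\preceq H$. Thus $V(\xi)=\tilde F(B\xi)$ satisfies (F5) with $\kappa=4/\lambda=O(N^{14}\ln^2T)$.

Start the Gibbs sampler from a standard Gaussian. The bounds on prices and widths give $V(0)-\min V\le\|\nabla\tilde F(0)\|^2/(2d)\le T^C$. The initial relative entropy is

$$\mathbb EV(\xi)+\ln\int e^{-V}-\frac d2\ln(2\pi e)\le V(0)-\min V+\frac d2\ln\kappa\le T^C.$$

By (F5) and Pinsker's inequality, $O(\kappa d\ln T)$ steps bring the total variation error below $T^{-9}$. We output $B\xi$.

It remains to implement a step. Let $f(r)=V(\xi+re_i)$, where $e_i$ is the chosen coordinate vector. If we maintain $B\xi$ and all $x_s^\top B\xi$, evaluating $f$ or $f'$ takes $O(m+d)$ operations. The minimizer of $f$ is within $\kappa|f'(0)|$ of $0$. Bisection therefore finds $r_0$ with $|f'(r_0)|\le\kappa^{-1/2}$ in $O(\ln(\kappa(2+|f'(0)|)))$ evaluations. We then use rejection sampling with the Gaussian envelope given by

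$$f(r)\ge f(r_0)+f'(r_0)(r-r_0)+\frac{(r-r_0)^2}{2\kappa}.$$

The envelope has mass at most $e^{-f(r_0)}\sqrt{2\pi e\kappa}$, while $f''\le1$ gives $\int e^{-f}\ge e^{-f(r_0)}\sqrt{2\pi}$. Each trial succeeds with probability at least $(e\kappa)^{-1/2}$.

By convexity and (F3), an exact step has $\mathbb Ef(r)-\min f\le1$. Hence the expected value of $V(\xi)-\min V$ stays below $T^C$ along the chain. Since $f'(0)^2\le2(V(\xi)-\min V)$, Markov's inequality and a union bound show that $|f'(0)|\le T^C$ in all steps, except with probability $T^{-10}$. We can therefore cap each step at $O(\sqrt\kappa\ln T)$ evaluations, at an additional total error of $T^{-9}$. □

We answer each request for (2) or (3) with a fresh batch of $O(N^2\ln^3T)\le T^3$ independent samples. For $p$ we take the empirical $2/N$-quantile. We estimate $\sigma^2$, which is half the mean squared difference of two independent copies of $Y$, and each $\rho_s$ by a median of means. The relative variances are bounded by (F2) and Lemma 4(a).

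With exact samples, the inequalities of Chebyshev and Hoeffding make the failure probability at most $T^{-5}$. With the samples of Lemma 9 it is at most $T^{-4}$, conditionally on the past. Since $m=O(dN\ln T)$, a request costs at most $d^2(N\ln T)^C$ operations.

### 6.3. Exploiting with Two Inner Products

Learner 1 is consulted in every period, so it cannot afford to compute $h(x_t)$. It instead holds a private vector $b=B\zeta$, where $\zeta$ is standard Gaussian. It exploits if $|b^\top x_t|\le T^{-13}$ and explores otherwise. At the end of each period in which it explores, it draws a new $b$.

Condition on nature's coins and on the history before a draw of $b$. Consider the feature vectors that nature would present if learner 1 exploited in every later period. They do not depend on $b$, because exploit quotes do not. They agree with the actual feature vectors up to and including the next period in which learner 1 explores.

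For each such $x$, the variable $b^\top x$ is a centered Gaussian with standard deviation $h(x)$. Hence

$$T^{-4}h(x)\le|b^\top x|\le T^2h(x) \tag{9}$$

except with probability $2T^{-4}$. Under (9), exploiting implies $h(x)\le T^{-9}$ and exploring implies $h(x)\ge T^{-15}$. Since $n_1=T$, the action is permitted.

*Proof of Lemma 3.* There are at most $T$ draws of $b$ in use and at most $T$ vectors per draw. So (9) fails somewhere with probability at most $2T^{-2}$.

Until the first failure of (2), (3), or (9), Lemma 2 applies. In that time the learners make $O(JT\ln^3T)\le T^2$ requests, each in a state covered by Lemma 9. The run is thus good with probability at least $1-3T^{-2}\ge1-1/T$.

The test and exploit quote of learner 1 need only $b^\top x_t$ and $a^\top x_t$, for a total of $O(T+\mathrm{nnz})$ operations. On a good run, a period in which learner 1 explores ends in a rejection or in a sale that it records. By (5) and Lemma 2(b), there are $O(d\bar N\ln T)$ such periods. In each, every learner spends $O(d^2)$ operations and at most one request to quote.

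Over the whole run, each learner also makes $O(d\bar N\ln^3T)$ rebalancing requests and $O(d\bar N\ln^2T)$ updates of $B$. Each request or update costs at most $d^2(\bar N\ln T)^C$. Since $J=O(\ln T)$, the total is $O(d^3(\bar N\ln T)^c)$. □

## 7. Extension: Bounding the Work in Every Period

Theorem 2 allows a few periods to be slow. For horizons polynomial in $d$, the next result (with small $\delta$) gives optimal regret with subquadratic work in every period.

**Proposition 1.** *Fix $\delta\in(0,1]$. There is a policy with expected regret $O(R\,M(d,T))$ that uses $O(d^{3/2}T^\delta)$ operations in each period. The constants depend only on $\delta$.*

*Proof.* If $T\le d^{3/2}$, use GradientPricing. If $T\ge d^{3/\delta}$, use Theorem 2 with $\delta/4$. Apart from $O(d)$ operations per period, its entire work is $O(d^3T^{\delta/2})=O(d^{3/2}T^\delta)$.

Now let $d^{3/2}<T<d^{3/\delta}$. We may assume that $d$ is large in terms of $\delta$, since otherwise $T$ is bounded. Use the scheme of Section 5.3 with two levels: one learner with $n=T$ and $N=d^{\delta/(4c)}$, followed by GradientPricing with parameter $3d^{3/2}$.

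Call the learner *ready* if it has finished rebalancing and holds an unused vector $b$ and an unused batch of samples. A ready learner can quote in $dN^2(\ln T)^C$ operations. At the start, and after each period in which it explores, the learner works toward being ready. It does at most $\mathcal W/d^{3/2}$ operations of this work per period, where $\mathcal W=O(d^3(N\ln T)^c)$ is the budget from Lemma 3. While it is not ready, GradientPricing prices alone.

We pad each call to the sampler to its maximum length. Then no price depends on an unused batch, so the batch is independent of the feature vector on which it is used. The probability estimates of Section 6 are unchanged.

On a good run, two bounds are preserved from period to period. While GradientPricing has seen at most $3d^{3/2}$ sales, it has had $O(d)$ rejections, and the count in Lemma 3 bounds the learner's work by $\mathcal W$. While that work is at most $\mathcal W$, the learner has been unready in at most $d^{3/2}+1$ periods. GradientPricing has then seen at most $d^{3/2}+1+36\,dN\ln T\le3d^{3/2}-1$ sales.

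By Lemmas 1 and 2, the total loss is $O(d)+2+36\,d\ln T/\ln N=O(d/\delta^2)$. The work per period is $O(d^{3/2}T^\delta)$. Other runs are handled as in the proof of Theorem 2. □

## 8. Conclusions and Future Directions

We showed that the minimax regret of feature-based pricing can be attained with asymptotically less computation than the ellipsoid algorithm uses. For long horizons, the total work is of the same order as reading the features.

Several questions remain. For $d^{3/2}<T<d^2$, our average work per period is subquadratic but not linear, and we do not know whether the $d^3$ term is necessary. We also do not know whether a deterministic algorithm can match Theorem 2. Finally, our analysis assumes exact arithmetic, and we have not tested the algorithm numerically. A practical version would need much smaller exponents in Lemma 9.

## Appendix

The proof of Theorem 1 rests on a version of the Kleinberg–Leighton lower bound for a short interval.

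**Lemma 10.** *Let $v$ be uniform on $[\frac12,\frac12+\ell]$, where $0<\ell\le\frac12$, and let a product of value $v$ be offered $n$ times. Let $L\ge1$ be an integer and $A=20L/\ell$. If $n\ge A^{3^{L-1}}$, every deterministic policy has expected regret at least $3L/8$.*

*Proof.* A *history* is a list $\eta=(\tau_1<\dots<\tau_j)$ of rejection times, where $j\ge0$ and $\tau_0=0$. Put

$$P(\eta)=\prod_{i=1}^j(2\tau_i)^2,\qquad t(\eta)=\lceil8LP(\eta)/\ell\rceil.$$

Then $\sum_\eta1/P(\eta)\le\sum_{j\ge0}(\pi^2/24)^j<2$.

Say that $v$ *stalls* at $\eta$ if $\tau_j+t(\eta)\le n$ and the rejections up to period $\tau_j+t(\eta)$ are exactly those in $\eta$. All values that stall at $\eta$ face the same prices in these periods. The last $t(\eta)$ of these prices are at most the infimum $v_\eta$ of those values. A value $v$ that stalls at $\eta$ therefore has regret at least $t(\eta)(v-v_\eta)$. So the values that stall somewhere and have regret below $L$ have measure at most $\sum_\eta L/t(\eta)\le\ell/4$.

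Now suppose that $v$ never stalls. Assume that its first $j\le L-1$ rejections form a history $\eta$ with $AP(\eta)\le A^{3^j}$, as is true for $j=0$. Then $\tau_j+t(\eta)\le AP(\eta)/2\le n$, so another rejection occurs by period $AP(\eta)/2$. The extended history $\eta'$ satisfies $AP(\eta')\le(AP(\eta))^3$. By induction there are at least $L$ rejections, each with regret at least $1/2$.

The regret is thus at least $L/2$ with probability at least $3/4$. □

*Proof of Theorem 1.* Let $\bar b=\max\{1,d-1\}$, and fix an integer $1\le b\le\bar b$. For $d\ge2$, set $\theta^*_d=1/\sqrt2$. Draw $\theta^*_1,\dots,\theta^*_b$ independently and uniformly from $[0,1/\sqrt{2b}]$, and set the other coordinates to zero. For each $i\le b$ in turn, nature presents $(e_i+e_d)/\sqrt2$ for $\lfloor T/b\rfloor$ periods. Any remaining periods have $x_t=0$. For $d=1$, take $x_t=1$ and $\theta^*$ uniform on $[\frac12,1]$.

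Condition on the seller's coins and on all coordinates but the $i$-th. Block $i$ is then an instance of Lemma 10 with $\ell=1/(2\sqrt b)$. The expected regret is therefore at least $3bL/8$ whenever

$$T\ge2b\,(40L\sqrt b)^{3^{L-1}}. \tag{10}$$

If $T\ge80$, take $L=1$ and $b=\min\{\bar b,\lfloor(T/80)^{2/3}\rfloor\}$. This gives regret $\Omega(\min\{d,T^{2/3}\})$. If $T<80$, the same bound holds because one period with a value uniform on $[\frac12,1]$ has expected regret at least $1/4$.

Finally, take $b=\bar b$. Since $40L\sqrt b\le(2d)^{6L}$ and $1+6L\,3^{L-1}\le7^L$, condition (10) holds when $T\ge(2d)^{7^L}$. We may thus choose $L=\lfloor\log_7(\ln T/\ln2d)\rfloor$ whenever this is positive, and obtain regret $\Omega(dL)$. The two bounds together give $\Omega(M(d,T))$. □
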